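# The least number of equations in Newton-type methods for inverse singular value problems with multiple and zero singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized Newton-type methods for the $m\times n$ inverse singular value problem whose steps are defined by a fixed set of linear equations. We ask how many equations are needed for quadratic convergence, for almost every solvable problem, from every nearby starting point and every initial singular value decomposition. For a zero singular value of multiplicity $t$, the usual methods keep $t$ equations. We prove that the least possible number is exactly $t\lceil\sqrt t\,\rceil$ when $t\ge 8$, $m=n>t^2$ and the other singular values are simple. A corresponding formula holds for rectangular problems, and a deterministic adaptive choice of matrix entries does not lower the count. For a positive singular value of multiplicity $s$, with the others simple and positive and $n>s(s+1)/2$, the least number is $\sqrt2\,s^{3/2}+O(s)$.

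**Keywords.** Inverse singular value problem, Newton-type method, lower bound, Flanders' theorem

**AMS subject classification.** 65F18, 15A18, 15A29

## 1 Introduction

An inverse singular value problem (ISVP) asks for a structured matrix with prescribed singular values. We treat the affine version due to Chu [5]. Fix integers $m\ge n$ and matrices $A_0,\dots,A_n\in\mathbb R^{m\times n}$, and put
$$A(\mathbf c):=A_0+\sum_{j=1}^n c_jA_j. \tag{1.1}$$
Given $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, one seeks $\mathbf c^*\in\mathbb R^n$ with
$$\sigma_i(A(\mathbf c^*))=\sigma_i^*,\qquad 1\le i\le n. \tag{1.2}$$
Write $\Sigma^*:=\mathrm{Diag}(\sigma_1^*,\dots,\sigma_n^*)\in\mathbb R^{m\times n}$. Let $t$ be the number of zeros among the $\sigma_i^*$, and set $p:=m-n+t$.

Chu's Newton-type method carries orthogonal matrices $U_k,V_k$ of approximate singular vectors. It is based on the linearized equation
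$$\Sigma^*+X\Sigma^*-\Sigma^*Y=U_k^TA(\mathbf c)V_k \tag{1.3}$$
for $\mathbf c$ and skew-symmetric $X,Y$. If the $\sigma_i^*$ are distinct and positive, eliminating $X$ and $Y$ leaves the $n$ diagonal equations; this case is analyzed in [1]. Otherwise more equations are left. A positive value of multiplicity $s$ contributes $s(s+1)/2$ of them, and the zero value contributes a $p\times t$ block.

There are two established ways to handle this surplus. One is to keep all the equations of a block. This is done in the modified methods of Friedland, Nocedal and Overton [7] for inverse eigenvalue problems, and in [9, 14] for rank constraints.

The other is to keep only the diagonal equations. Shen, Hu, Li and Yao [10] did so for $m=n$, and Wang, Li and Shen [12] for $m\ge n$. They obtained quadratic root-convergence from every starting point near $\mathbf c^*$ in
$$\mathcal S:=\{\mathbf c\mid A(\mathbf c)\text{ has distinct positive singular values}\},$$
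assuming that all relative generalized Jacobians [11] at $\mathbf c^*$ are nonsingular. The recent regularized algorithm of [13] also uses the diagonal equations, and its rate is proved under nonsingularity at an accumulation point.

Our aim is to find out what it costs to have the conclusion of [10, 12] for almost every solvable problem, with no nonsingularity assumption. We allow any fixed set of linear equations, solved in the least squares sense. Suppose that $t\ge1$, that the positive $\sigma_i^*$ are simple and that $n>pt$. Define
$$\kappa:=\min\{k\in\mathbb N\mid k(k+p-t)\ge t\}. \tag{1.4}$$
For $t\ge8$ we prove that exactly $\kappa p$ equations on the zero block are necessary and sufficient. In the square case this number is $t\lceil\sqrt t\,\rceil$. With fewer equations, there is an open set of problems on which the first step is undetermined at starting points in $\mathcal S$ arbitrarily close to $\mathbf c^*$, for suitable initial singular vectors. If the system has at least $n$ equations in all, the first step can also be arbitrarily long.

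The bound is attained by keeping $\kappa$ columns of the block, and for $t\ge11$ this choice is essentially unique. We also treat a multiple positive value, and we determine the blocks for which as many equations as the multiplicity suffice.

To our knowledge this question has not been considered before. The closest algebraic results are the theorems of Flanders [6] and Meshulam [8] on spaces of matrices of bounded rank. Our bounds must also cover spaces whose singular values are multiple or satisfy other relations.

Section 2 collects facts on orthogonal orbits, and Section 3 gives a convergence criterion. The number of equations is determined in Section 4. Section 5 treats adaptive choices, and Section 6 contains examples.

## 2 Preliminaries

Matrices carry the Frobenius inner product and norm, and $E_{ij}$ denotes a matrix unit. Let $\mathcal O(s)$ and $\mathrm{Sym}(s)$ be the sets of orthogonal and symmetric $s\times s$ matrices. We consider a space $\mathcal E$ with a group $\mathcal G$ in two cases:

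* **(R)** $\mathcal E=\mathbb R^{p\times t}$ with $p\ge t$, $\mathcal G=\mathcal O(p)\times\mathcal O(t)$, and $(Q,Q')\cdot Z=QZQ'^T$;
* **(S)** $\mathcal E=\mathrm{Sym}(s)$, $\mathcal G=\mathcal O(s)$, and $Q\cdot Z=QZQ^T$.

A pair $\xi=(X,X')$ of skew-symmetric matrices, with $X'=X$ in case (S), acts by $\xi\cdot Z:=XZ-ZX'$. These matrices form the tangent space $T_Z$ of the orbit $\mathcal G\cdot Z$.

If two curves in a submanifold have the same position and velocity, their accelerations differ by a tangent vector. So each $Y\in T_Z^\perp$ defines a quadratic form on $T_Z$, the second fundamental form
$$\mathrm{II}_Y(\tau):=\langle Y,\gamma''(0)\rangle,$$
where $\gamma$ is any curve in the orbit with $\gamma(0)=Z$ and $\gamma'(0)=\tau$. Taking $\gamma(\varepsilon)=e^{\varepsilon\xi}\cdot Z$ gives
$$\mathrm{II}_Y(\xi\cdot Z)=-\langle\xi\cdot Y,\ \xi\cdot Z\rangle. \tag{2.1}$$

We call $Z=\mathrm{Diag}(z_i)$ *ordered* if $z_1\ge z_2\ge\cdots$, with all $z_i\ge0$ in case (R). Its *clusters* are the maximal sets of indices with a common value of $z_i$, the value zero being excluded in case (R). The next two lemmas are standard (cf. [3]); we include short proofs.

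**Lemma 2.1.** *Let $Z$ be ordered, of rank $u$, with clusters of sizes $s_1,\dots,s_\ell$.*

(i) *$T_Z^\perp$ is the space of block diagonal matrices*
$$\mathrm{Sym}(s_1)\oplus\dots\oplus\mathrm{Sym}(s_\ell)\oplus\mathbb R^{(p-u)\times(t-u)}.$$
*The last summand, called the zero block, is absent in case* (S). *Each $Y\in T_Z^\perp$ can be made diagonal by an element of $\mathcal G$ that fixes $Z$.*

(ii) *If $Y=\mathrm{Diag}(y_i)$, the rank of $\mathrm{II}_Y$ is the number of nonzero terms in the lists*
$$y_i-y_j\ \ (i<j,\ z_i\ne z_j),\qquad y_i+y_j\ \ (i<j,\ z_i+z_j\ne0),\qquad y_i\ \ (z_i\ne0).$$
*The third list is counted $p-t$ times. In case* (S) *only the first list occurs.*

*Proof.* Let $X=E_{ij}-E_{ji}$. The pairs $(X,X)$ and $(X,-X)$ send $\mathrm{Diag}(y_i)$ to $(y_j-y_i)(E_{ij}+E_{ji})$ and $(y_i+y_j)(E_{ij}-E_{ji})$, respectively. For $l>t\geq i$, the pair $(E_{li}-E_{il},0)$ sends it to $y_iE_{li}$. Together with pairs that annihilate all diagonal matrices, these span all $\xi$, and the listed images are mutually orthogonal. This gives $T_Z^\perp$ and, by (2.1), diagonalizes $\mathrm{II}_Y$. Finally, $Y$ can be diagonalized block by block. □

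**Lemma 2.2.** *Let $Z$ be ordered, and let $\Pi$ be the orthogonal projection onto $T_Z^\perp$.*

(i) *For small $E\in\mathcal E$ there are smooth functions $\theta(E)\in\mathcal G$ and $B(E)\in T_Z^\perp$ with $\theta(0)=\mathrm{id}$ and*
$$\theta(E)\cdot(Z+E)=Z+B(E),$$
$$B(E)=\Pi E+O(\|E\|^2),\qquad \theta(E)\cdot Z=Z-(E-\Pi E)+O(\|E\|^2).$$

(ii) *If $g\in\mathcal G$ and $\varepsilon:=\|g\cdot Z-Z\|$ is small, then $g$ is within $O(\varepsilon)$ of an element fixing $Z$, and $\Pi(g\cdot Z-Z)=O(\varepsilon^2)$.*

*Proof.* For (i), apply the inverse function theorem to $(\xi,B)\mapsto e^{\xi}\cdot(Z+B)$, with $\xi$ in a complement of $\{\xi\mid\xi\cdot Z=0\}$, and put $\theta=e^{-\xi}$.

For (ii), take $E=g\cdot Z-Z$. Then $Z+B(E)$ has the same singular values as $Z$ (the same eigenvalues in case (S)). By its block form, $B(E)=0$. Hence $\theta(E)g$ fixes $Z$ and $\Pi E=O(\varepsilon^2)$. □

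For a linear subspace $N\subset\mathcal E$, define its *defect* by
$$d(N):=\min_{Z\in N}\ \operatorname{codim}(N+T_Z). \tag{2.2}$$
The map $\mathcal G\times N\to\mathcal E$, $(g,Z)\mapsto g\cdot Z$, has rank $\dim(N+T_Z)$ at $(g,Z)$. So $d(N)$ is the codimension of the set $\mathcal G\cdot N$. For spaces given by a zero pattern, the condition $N+T_Z=\mathcal E$ underlies the strong properties of [2, 4].

Call $Z\in N$ *generic* if it maximizes over $N$ the following three quantities: $\dim(N+T_Z)$, the rank, and the number of distinct singular values (eigenvalues in case (S)). Generic points form a nonempty Zariski open subset of $N$, on which the multiplicities are locally constant. After replacing $N$ by some $g\cdot N$, a given generic point is ordered.

The next lemma is our main tool. For $Y$ in the zero block, it reduces to the first and second order identities used by Flanders [6].

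**Lemma 2.3.** *Let $N$ have codimension $q$ and defect $d$. Let $Z\in N$ be generic and ordered, and put $C:=(N+T_Z)^\perp$.*

(i) *$C$ contains the zero block and the traceless matrices of every block $\mathrm{Sym}(s_a)$.*

(ii) *For every $Y\in C$, one has $\operatorname{rank}\mathrm{II}_Y\le2(q-d)$.*

*Proof.* (i) Let $H\in N$. For small $\varepsilon$, the matrix $Z+\varepsilon H$ has the same multiplicities and rank as $Z$. By Lemma 2.2, the symmetric blocks of $B(\varepsilon H)$ are therefore scalar matrices, and its zero block vanishes. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows the same for $\Pi H$, which proves (i).

(ii) The map $(g,H)\mapsto g\cdot H$ has constant rank near $(\mathrm{id},Z)$. It therefore sends a neighborhood of this point onto a submanifold whose tangent space at $Z$ is $N+T_Z$.

Let $\tau=\xi\cdot Z\in N\cap T_Z$. The curves $e^{\varepsilon\xi}\cdot Z$ and $Z+\varepsilon\tau$ lie in this submanifold and have the same velocity. The second has zero acceleration, so $\mathrm{II}_Y(\tau)=0$. Thus $\mathrm{II}_Y$ vanishes on $N\cap T_Z$, whose codimension in $T_Z$ is $\dim(N+T_Z)-\dim N=q-d$. A quadratic form that vanishes on a subspace of codimension $q-d$ has rank at most $2(q-d)$. □

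## 3 The Newton-type methods and convergence analysis

We apply Section 2 to $\Sigma^*\in\mathbb R^{m\times n}$. Let $s_1,\dots,s_\ell$ be the multiplicities of the positive $\sigma_i^*$, and put
$$\mathcal T:=T_{\Sigma^*},\qquad \mathcal V:=\mathcal T^\perp=\mathrm{Sym}(s_1)\oplus\dots\oplus\mathrm{Sym}(s_\ell)\oplus\mathbb R^{p\times t}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Equation (1.3) is solvable in $X,Y$ exactly when $\Pi(U_k^TA(\mathbf c)V_k-\Sigma^*)=0$.

A *rule* is a surjective linear map $P:\mathbb R^{m\times n}\to\mathbb R^q$ that vanishes on $\mathcal T$. It lists the $q$ equations that are kept. We write $N:=\mathcal V\cap\ker P$.

The stabilizer $\mathcal K$ of $\Sigma^*$ commutes with $\Pi$ and acts on $\mathcal V$ as the product of the groups of the blocks. For $Z\in\mathcal V$, let $T_Z$ be the tangent space of $\mathcal K\cdot Z$, and define $d(N)$ by (2.2) inside $\mathcal V$. If $N$ is a direct sum of subspaces of the blocks, then $d(N)$ is the sum of their defects.

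Write $\mathbf A:=(A_1,\dots,A_n)$ and $\mathbf{Ah}:=\sum_jh_jA_j$. For $g\in\mathcal O(m)\times\mathcal O(n)$, define the $q\times n$ matrix $J(g)$ and the vector $\mathbf b(g)$ by
$$J(g)\mathbf h:=P(g\cdot\mathbf{Ah}),\qquad \mathbf b(g):=P(g\cdot A_0-\Sigma^*).$$
Finally, fix a linear map $\mathcal L$ from $\mathbb R^{m\times n}$ to pairs of skew-symmetric matrices such that $\mathcal L(\tau)\cdot\Sigma^*=\tau$ for all $\tau\in\mathcal T$.

**Algorithm 1. The Newton-type method with rule $P$**

1. Given $\mathbf c^0$, compute a singular value decomposition (SVD) of $A(\mathbf c^0)$, that is, orthogonal $U_0,V_0$ with $U_0^TA(\mathbf c^0)V_0$ ordered.
2. For $k=0,1,2,\dots$, do:

   (a) With $g_k:=(U_k^T,V_k^T)$, form $J_k:=J(g_k)$ and $\mathbf b^k:=\mathbf b(g_k)$.

   (b) Let $\mathbf c^{k+1}$ minimize $\|J_k\mathbf c+\mathbf b^k\|$.

   (c) Put $W_k:=U_k^TA(\mathbf c^{k+1})V_k$ and $(X_k,Y_k):=\mathcal L(W_k-\Sigma^*)$.

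   (d) Put $U_{k+1}:=U_k(I+\frac12X_k)(I-\frac12X_k)^{-1}$ and $V_{k+1}:=V_k(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$.

The exact method of [10] is the case in which $P$ extracts the diagonal and $\mathcal L$ is given by the formulas for $X_k,Y_k$ in that paper.

The algorithm is compatible with translations of $\mathbf c$ and with orthogonal equivalence. For a solvable problem we may therefore assume that
$$\mathbf c^*=\mathbf 0,\qquad A_0=\Sigma^*.$$
A *problem* is then a tuple $\mathbf A\in(\mathbb R^{m\times n})^n$, and "almost every" refers to Lebesgue measure.

We call a rule *generically convergent* if almost every problem admits a constant $\gamma\ge1$ with the following property. Whenever $\|\mathbf c^0\|<1/\gamma$, and for every SVD in Step 1, all $J_k$ have rank $n$ and
$$\|\mathbf c^k\|\le(\gamma\|\mathbf c^0\|)^{2^k},\qquad k\ge0. \tag{3.1}$$

**Theorem 3.1.** *If $d(N)\ge n$, then the rule is generically convergent.*

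*Proof.* Suppose that $J(g)\mathbf h=\mathbf 0$ for some $g\in\mathcal K$ and some $\mathbf h$ with $h_n=1$. Then
$$\Pi A_n=g^{-1}\cdot Z-\sum_{j<n}h_j\Pi A_j\quad\text{for some }Z\in N.$$
For fixed $A_1,\dots,A_{n-1}$, the right-hand side is a smooth function of $(g,Z,h_1,\dots,h_{n-1})$. Its rank is at most $\dim\mathcal V-d(N)+n-1<\dim\mathcal V$, so its image is a null set by Sard's theorem. The same argument applies to the other coordinates of $\mathbf h$. By Fubini's theorem, for almost every problem all $J(g)$ with $g\in\mathcal K$ have rank $n$.

Fix such a problem, and put $\varepsilon_k:=\|g_k\cdot\Sigma^*-\Sigma^*\|$. Suppose that $\varepsilon_k$ is small. By Lemma 2.2(ii) and the compactness of $\mathcal K$, the matrix $J_k$ has rank $n$ and a uniformly bounded pseudoinverse, and $\mathbf b^k=O(\varepsilon_k^2)$. Hence $\mathbf c^{k+1}=O(\varepsilon_k^2)$.

Let $\tau$ be the component of $g_k\cdot\Sigma^*-\Sigma^*$ in $\mathcal T$. Both $g_k\cdot\Sigma^*$ and $W_k$ equal $\Sigma^*+\tau+O(\varepsilon_k^2)$. Thus $X_k,Y_k=O(\varepsilon_k)$ and $X_k\Sigma^*-\Sigma^*Y_k=\tau+O(\varepsilon_k^2)$. It follows that
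$$g_{k+1}\cdot\Sigma^*=(I-X_k)(\Sigma^*+\tau)(I+Y_k)+O(\varepsilon_k^2)=\Sigma^*+O(\varepsilon_k^2).$$
So there is $\gamma_1\ge1$ such that $\varepsilon_k\le1/\gamma_1$ implies $\operatorname{rank}J_k=n$ and $\max\{\varepsilon_{k+1},\|\mathbf c^{k+1}\|\}\le\gamma_1\varepsilon_k^2$.

By the Lipschitz continuity of singular values, $\varepsilon_0\le2\|\mathbf{Ac}^0\|\le\gamma_2\|\mathbf c^0\|$ for some $\gamma_2\ge1$. Induction now gives (3.1) with $\gamma=\gamma_1\gamma_2$. □

For the converse, let $\mathcal V^\circ$ be the sum of the zero block and the blocks with $s_a\ge2$. Let $\Pi^\circ$ be the orthogonal projection onto it, and put $D:=\dim\mathcal V^\circ$. We first construct starting points with prescribed limiting singular vectors.

**Lemma 3.1.** *Suppose that $1\le D<n$ and that $\Pi^\circ A_1,\dots,\Pi^\circ A_D$ form a basis of $\mathcal V^\circ$. For small $|\delta|$ and $g\in\mathcal K$ there are $\mathbf c^0(\delta,g)\in\mathbb R^n$ and $\hat g(\delta,g)\in\mathcal O(m)\times\mathcal O(n)$, smooth in $(\mathbf A,\delta,g)$ and independent of $A_n$, with the following properties.*

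(i) *$\mathbf c^0(0,g)=\mathbf 0$ and $\hat g(0,g)=g$. For $\delta>0$, the point $\mathbf c^0(\delta,g)$ lies in $\mathcal S$, and $\hat g(\delta,g)$ gives an SVD of $A(\mathbf c^0(\delta,g))$.*

(ii) *$\mathbf b(\hat g(\delta,g))=\delta^2\boldsymbol\beta(\delta,g)$ with $\boldsymbol\beta$ smooth, and*
$$\mathbf w^T\boldsymbol\beta(0,\mathrm{id})=\tfrac12\,\mathrm{II}_{P^*\mathbf w}(\mathbf{Ax}-\Pi\mathbf{Ax})\qquad\text{for all }\mathbf w\in\mathbb R^q.$$
*Here $\mathrm{II}$ is taken at $\Sigma^*$. The vector $\mathbf x\ne\mathbf 0$ is supported on the first $D$ coordinates and depends only on $\Pi^\circ A_1,\dots,\Pi^\circ A_D$.*

*Proof.* Fix a diagonal $\Delta\in\mathcal V^\circ$ whose diagonal entries are positive and strictly decreasing in each block. Take $\theta$ and $B$ from Lemma 2.2 at $\Sigma^*$. By the implicit function theorem, the equation
$$\Pi^\circ B(\mathbf{Ac}^0)=\delta\,g^{-1}\cdot\Delta$$
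has a smooth solution $\mathbf c^0\in\mathbb R^D\times\{\mathbf 0\}$ that vanishes at $\delta=0$.

Put $\hat g:=g\,\theta(\mathbf{Ac}^0)$. Then $\hat g\cdot A(\mathbf c^0)$ equals $\Sigma^*+\delta\Delta$, apart from $O(\delta)$ changes in the simple positive diagonal entries. This proves (i).

The curve $\delta\mapsto\hat g\cdot\Sigma^*$ lies in the orbit of $\Sigma^*$ and starts at $\Sigma^*$, so $P$ annihilates its initial velocity. For $g=\mathrm{id}$ this velocity is $-(\mathbf{Ax}-\Pi\mathbf{Ax})$, where $\mathbf x\in\mathbb R^D\times\{\mathbf 0\}$ solves $\Pi^\circ\mathbf{Ax}=\Delta$. Taylor's formula gives (ii). □

A rule with $q<n$ never has $\operatorname{rank}J_0=n$, so we may suppose that $q\ge n$.

**Theorem 3.2.** *Suppose that $n>D$ and $d(N)<n\le q$. Then there is a nonempty open set of problems for each of which the following assertions hold for all $\eta,R>0$.*

(i) *For some $\mathbf c^0\in\mathcal S$ with $\|\mathbf c^0\|<\eta$ and some SVD of $A(\mathbf c^0)$, one has $\operatorname{rank}J_0<n$.*

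(ii) *For another such choice, $J_0\mathbf c+\mathbf b^0=\mathbf 0$ has a unique solution $\mathbf c^1$, and $\|\mathbf c^1\|>R$.*

*Proof.* We have $D\ge1$, since otherwise $d(N)=q$. Let $Z\in N$ attain the minimum in (2.2). Choose $A_1,\dots,A_{n-1}$ so that

* (a) $\Pi^\circ A_1,\dots,\Pi^\circ A_D$ form a basis of $\mathcal V^\circ$;
* (b) $\Pi A_1,\dots,\Pi A_{n-1}$ and $N+T_Z$ together span $\mathcal V$;
* (c) $PA_1,\dots,PA_{n-1}$ are linearly independent.

Each condition defines a nonempty Zariski open set; for (b) this uses $d(N)\le n-1$. Put $A_n:=Z$. Then $J(\mathrm{id})$ has rank $n-1$. Choose $\mathbf w\ne\mathbf 0$ orthogonal to its range, and let $Y:=P^*\mathbf w\in\mathcal V\setminus\{0\}$.

We claim that $\mathrm{II}_Y\neq0$ at $\Sigma^*$. We may take $Y$ diagonal. Since $n>D\geq1$, we have $n\ge2$, and some $\sigma_i^*$ is simple and positive. If $\mathrm{II}_Y=0$, Lemma 2.1 gives $y_i\pm y_j=0$ for all $j\ne i$. Then $Y=0$, a contradiction.

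Adding elements of $\mathcal T$ to $A_1,\dots,A_D$ affects neither (a)–(c), nor $\mathbf x$, nor $J(\mathrm{id})$. By Lemma 3.1(ii) we can thus arrange that $\mathbf w^T\boldsymbol\beta(0,\mathrm{id})\ne0$. Call the resulting problem $\bar{\mathbf A}$, and write $J=J(\hat g(\delta,g))$. For $(\mathbf A,\delta,g)$ near $(\bar{\mathbf A},0,\mathrm{id})$,
$$\text{the first }n-1\text{ columns of }J\text{ and the vector }\boldsymbol\beta\text{ are linearly independent.} \tag{3.2}$$

Now consider the equation
$$J\mathbf h+\varepsilon\boldsymbol\beta=\mathbf 0,\qquad \mathbf h=(\mathbf h',1), \tag{3.3}$$
with unknowns $(g,\mathbf h')$ and parameters $(\mathbf A,\delta,\varepsilon)$. For the parameters $(\bar{\mathbf A},0,0)$, it holds at $(\mathrm{id},\mathbf 0)$. There the derivative with respect to the unknowns has range $P(T_Z+\operatorname{span}\{A_j\}_{j<n})$, which is $\mathbb R^q$ by (b). Hence (3.3) has a solution near $(\mathrm{id},\mathbf 0)$ for all $\mathbf A$ in a neighborhood of $\bar{\mathbf A}$ and all small $\delta,\varepsilon$.

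Fix such an $\mathbf A$ and a small $\delta>0$. Start the algorithm at $\mathbf c^0(\delta,g)$ with the SVD $\hat g(\delta,g)$. The choice $\varepsilon=0$ gives (i).

If $\varepsilon\ne0$, then $\boldsymbol\beta$ lies in the range of $J$, so $J$ has rank $n$ by (3.2). The unique solution of $J\mathbf c+\delta^2\boldsymbol\beta=\mathbf 0$ is $\mathbf c^1=\delta^2\mathbf h/\varepsilon$, and $\|\mathbf c^1\|\ge\delta^2/|\varepsilon|$. Taking $|\varepsilon|$ small gives (ii). □

Thus, when $n>D$, a rule is generically convergent if and only if $d(N)\ge n$. Since the system in (ii) is consistent, the failure does not depend on how the equations are weighted.

## 4 The least number of equations

The criterion of Section 3 leads to two extremal quantities:
$$q_0(p,t):=\min\{\operatorname{codim}N\mid N\subset\mathbb R^{p\times t},\ d(N)\ge t\},$$
$$q_+(s):=\min\{\operatorname{codim}N\mid N\subset\mathrm{Sym}(s),\ d(N)\ge s\}.$$
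Here codimension and defect are taken inside the block.

We need a counting lemma. For $\mathbf y\in\mathbb R^u$, let $r(\mathbf y)$ be the number of nonzero entries. Let $R(\mathbf y)$ be the number of nonzero terms among the $u(u-1)$ numbers $y_i\pm y_j$, $i<j$.

**Lemma 4.1.** *Let $L\subset\mathbb R^u$ be a subspace of dimension $x-1\ge1$ that is orthogonal to a vector with positive entries. Then some $\mathbf y\in L$ satisfies*
$$r(\mathbf y)\ge x,\qquad R(\mathbf y)\ge x(2u-x-1)-4.$$

*Proof.* Choose $\mathbf y\in L$ so that each form $y_i$ or $y_i\pm y_j$ that vanishes at $\mathbf y$ vanishes on all of $L$. Put $r=r(\mathbf y)$. By the orthogonality assumption, $L$ is a proper subspace of the coordinate space on the support of $\mathbf y$. Hence $w:=r-x\ge0$.

Split the support into classes of equal $|y_i|$, of sizes $n_1,\dots,n_l$. An element of $L$ is determined by one entry from each class. So $l\ge x-1$, and $\sum_i(n_i-1)\le w+1$. Therefore
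$$R(\mathbf y)=r(2u-r-1)-\sum_i\binom{n_i}2\ \ge\ r(2u-r-1)-\binom{w+2}2.$$
Since $u\ge r$,
$$r(2u-r-1)-x(2u-x-1)=w(2u-r-x-1)\ge w(w-1).$$
Finally, $\binom{w+2}2-w(w-1)=4-\frac12(w-2)(w-3)\le4$ for every integer $w$. □

For the uniqueness assertion below we use the equality case of Flanders' theorem [6]. It concerns a subspace of $\mathbb R^{p\times t}$, $p\ge t$, of dimension $pu$ whose elements all have rank at most $u$. Such a space consists of all matrices that vanish on a fixed $(t-u)$-dimensional subspace or, if $p=t$, possibly of their transposes.

**Theorem 4.1.** *Let $p\ge t\ge1$, and let $\kappa$ be given by* (1.4).

(i) *If $t\ge8$, then $q_0(p,t)=\kappa p$. In particular, $q_0(t,t)=t\lceil\sqrt t\,\rceil$.*

(ii) *The same formula holds for $t\le2$, except that $q_0(2,2)=2$. For $3\le t\le7$, one has $\kappa p-4\le q_0(p,t)\le\kappa p$.*

(iii) *If $t\ge11$, the only optimal $N$ is the space of matrices whose last $\kappa$ columns vanish, up to orthogonal equivalence and, when $p=t$, transposition.*

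*Proof.* Put $e:=p-t$.

*Upper bound.* Let $N$ be the space described in (iii); its codimension is $\kappa p$. Let $Z\in N$. Suppose that $\mathbf a^TZ=0$ and that $\mathbf v$ is supported on the last $\kappa$ coordinates. Then $\mathbf a\mathbf v^T$ is orthogonal to both $N$ and $T_Z$. These matrices span a space of dimension at least $\kappa(\kappa+e)\ge t$, so $d(N)\ge t$.

If $p=t=2$, take instead the space $N$ of matrices $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$. It contains $T_Z$ for each $Z\in N$, so its defect and codimension both equal $2$.

*Lower bound.* Let $N$ have codimension $q$ and defect $d\ge t$. Take $Z$ and $C$ as in Lemma 2.3. Let $u$ be the rank of $Z$, and put $k:=t-u$. By Lemma 2.3(i), $C$ is the direct sum of three spaces:

* the zero block, of dimension $k(k+e)$;
* the off-diagonal parts of the symmetric blocks, of dimension $\nu:=\sum_a\binom{s_a}2$;
* a space $L\subset\mathbb R^u$ of diagonals, of some dimension $\rho\ge\sum_a(s_a-1)$.

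Put $b:=\nu+\rho$. Since $\nu\le\rho(\rho+1)/2$, we have
$$d=k(k+e)+b,\qquad b\le\tfrac12\rho(\rho+3). \tag{4.1}$$

For $\mathbf y\in L$, take $Y=\mathrm{Diag}(\mathbf y,M,\dots,M)\in C$ with $M>\max_i|y_i|$. Lemmas 2.1 and 2.3 give
$$2(q-d)\ge\operatorname{rank}\mathrm{II}_Y\ge2ku+R(\mathbf y)-\nu+e\,r(\mathbf y).$$
As $k+e+u=p$, this becomes
$$2q\ge2kp+R(\mathbf y)+e\,r(\mathbf y)+b+\rho. \tag{4.2}$$
In particular $q\ge kp$, which settles the case $k\ge\kappa$.

Suppose now that $j:=\kappa-k\ge1$. By the minimality of $\kappa$, we have $t\ge(\kappa-1)(\kappa-1+e)+1$. Hence
$$b\ge t-k(k+e)\ge(j-1)(2k+e+j-1)+1. \tag{4.3}$$
So $\rho\ge1$. Put $x:=\rho+1$. Since $Z\in N$, the space $L$ is orthogonal to the positive vector $(z_1,\dots,z_u)$. Lemma 4.1 and (4.2) give $x\le u$ and
$$2q\ge2kp+x(2u+e-x)+b-5. \tag{4.4}$$

If $t\le2$, then $x=u=t=2$, $k=0$ and $b\ge2$, so $\nu=1$. Thus every element of $N$ has two equal singular values, and it vanishes if its first column does. Hence $\dim N\le p$ and $q\ge p$. This is the asserted bound, because $\kappa=1$ when $t=2<p$.

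Let $t\ge3$, and suppose first that $x\le j$. Then $j\ge2$, and (4.1) and (4.3) give $(j+2)/2>2k+e+j-1$. This forces $k=e=0$ and $j=\kappa\le3$. Since $3\le t\le b\le(x-1)(x+2)/2$, we must have $x=\kappa=3$ and $p=t=b=5$. In this case (4.4) gives $q\ge11=\kappa p-4$.

In all remaining cases $x\ge j+1$. The function $x(2u+e-x)$ increases for $x\le u$, so (4.3) and (4.4) yield
$$\begin{aligned}2q&\ge2kp+(j+1)(2t-2k+e-j-1)+(j-1)(2k+e+j-1)-4\\&=2\kappa p+2(t-2\kappa-2).\end{aligned} \tag{4.5}$$
Since $\kappa\le\lceil\sqrt t\,\rceil$, the number $t-2\kappa-2$ is at least $-3$ for $t\ge3$, nonnegative for $t\ge8$, and positive for $t\ge11$. This proves (i) and (ii).

If $t\ge11$ and $q=\kappa p$, then (4.5) excludes $k<\kappa$, and $q\ge kp$ excludes $k>\kappa$. So $N$ has dimension $p(t-\kappa)$, and its elements have rank at most $t-\kappa$. Flanders' theorem gives (iii). □

For a multiple positive value, Lemma 2.3 gives only the order of magnitude. A further perturbation argument gives the constant.

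**Theorem 4.2.** *As $s\to\infty$, one has $q_+(s)=\sqrt2\,s^{3/2}+O(s)$.*

*Proof.* Let $k$ be the least integer with $k(k+1)/2\ge s$. Let $N$ consist of the symmetric matrices whose last $k$ columns vanish. For every $Z\in N$, the lower right block $\mathrm{Sym}(k)$ is orthogonal to $N+T_Z$. Hence $q_+(s)\le ks\le\sqrt2\,s^{3/2}+s$.

Conversely, let $N$ be optimal, of codimension $q=O(s^{3/2})$. Take $Z$ and $C$ as in Lemma 2.3, and define $\nu,L,\rho$ as before. Then $d(N)=\nu+\rho\ge s$.

A generic $\mathbf y\in L$ has at least $\rho$ distinct entries, so at least $(\rho-1)s/2$ pairs $i<j$ satisfy $y_i\ne y_j$. Lemmas 2.1 and 2.3 give
$$2(q-\nu-\rho)\ge(\rho-1)s/2-\nu,$$
and so $\rho\le1+4q/s=O(\sqrt s)$. Let $r$ be the total size of the clusters with $s_a\ge2$. Then $r\le2\rho$ and $r^2/2\ge\nu\ge s-\rho$. Therefore
$$\sqrt{2s}-O(1)\le r=O(\sqrt s). \tag{4.6}$$

Permute the indices so that these $r$ come first, and write
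$$Z=\begin{pmatrix}Z_1&0\\0&Z_2\end{pmatrix},\qquad H=\begin{pmatrix}H_1&F^T\\F&H_2\end{pmatrix}\in N.$$
Let $\mathcal F$ be the space of blocks $F$ of those $H\in N$ with $H_1=0$. Let $N_2$ be the space of blocks $H_2$ of those $H\in N$ with $H_1=0$ and $F=0$. Denote the codimension of $N_2$ in $\mathrm{Sym}(s-r)$ by $q_2$. Counting dimensions gives
$$q\ge r(s-r)-\dim\mathcal F+q_2. \tag{4.7}$$

Fix a cluster with $s_a\ge2$ and eigenvalue $\lambda$, and let $F_a$ denote the corresponding columns of $F$. Take $H\in N$ with $H_1=0$, and a small $G\in N_2$. By genericity, for small $\varepsilon$ the matrix $Z+(0\oplus G)+\varepsilon H$ has an eigenvalue $\lambda(\varepsilon)\to\lambda$ of multiplicity $s_a$.

Subtract $\lambda(\varepsilon)I$ from this matrix. The principal submatrix complementary to the cluster is invertible, so its Schur complement vanishes. Taking the traceless part of this identity, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we find that
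$$F_a^T(Z_2+G-\lambda I)^{-1}F_a\quad\text{is a scalar matrix.}$$
Fix two indices in the cluster, and let $\mathbf f,\mathbf f'$ be the corresponding columns of $F$. Then
$$(\mathbf f+\mathrm i\mathbf f')^T(Z_2+G-\lambda I)^{-1}(\mathbf f+\mathrm i\mathbf f')=0.$$
Differentiating with respect to $G$ at $G=0$ gives
$$\mathbf v^TG\mathbf v=0\quad\text{for all }G\in N_2,\qquad\text{where }\mathbf v:=(Z_2-\lambda I)^{-1}(\mathbf f+\mathrm i\mathbf f').$$

As $F$ ranges over $\mathcal F$, the vectors $\mathbf v$ form a real linear space of some dimension $w$. By polarization, every $G\in N_2$ vanishes as a bilinear form on the complex span of this space. That span has dimension at least $w/2$, so $q_2\ge w^2/8$.

Thus each of the $r$ columns of $F$ ranges over a space of dimension at most $\sqrt{8q_2}$, and
$$\dim\mathcal F\le r\sqrt{8q_2}\le q_2+2r^2.$$
By (4.7), $q\ge rs-3r^2$. Together with (4.6), this completes the proof. □

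The next result lists the blocks for which no extra equations are needed.

**Theorem 4.3.** *One has $q_0(p,t)\ge t$, with equality exactly when $p=t\le2$. Likewise $q_+(s)\ge s$, with equality exactly when $s\le2$.*

*Proof.* The inequalities hold because $q\ge d$. In the case of equality we have $q=d$, so Lemma 2.3 gives $\mathrm{II}_Y=0$ for all $Y\in C$.

Consider case (R). If $Z=0$, then $q=pt$, so $p=t=1$. Otherwise $Z$ has rank $t$, since a nonzero $Y$ in its zero block would have $\mathrm{II}_Y\ne0$. Diagonalize a nonzero $Y\in C$. Lemma 2.1 forces $p=t$ and $y_i+y_j=0$ for all $i\ne j$. Hence $t\le2$.

Consider case (S) with $s\ge2$. If $Z$ is not scalar, Lemma 2.1 forces every $Y\in C$ to be scalar, contrary to $d\ge2$. So $Z$ is scalar. Lemma 2.3(i) then gives $s\ge s(s+1)/2-1$, that is, $s\le2$.

Equality is attained by $N=0$ for multiplicity one, by $N=\mathbb RI$ for $s=2$, and by Theorem 4.1 for $p=t=2$. □

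We now return to Algorithm 1.

**Theorem 4.4.**

(i) *For all $m\ge n$ and all multiplicities, there is a generically convergent rule with $q_+(s_a)$ equations on each symmetric block and, if $t\ge1$, with $q_0(p,t)$ equations on the zero block.*

(ii) *Suppose that $t\ge1$, that the positive $\sigma_i^*$ are simple and that $n>pt$. Then the linear span of the equations of any generically convergent rule contains at least $q_0(p,t)$ independent equations on the zero block alone.*

(iii) *Suppose that $t=0$, that one value has multiplicity $s\ge2$ while the others are simple, and that $n>s(s+1)/2$. Then the same holds for the multiple block, with $q_+(s)$ in place of $q_0(p,t)$.*

*Proof.* In (i), the defects of the blocks add up to at least $n$, so Theorem 3.1 applies.

In (ii), Theorem 3.2 gives $d(N)\ge n$. Let $N'$ be the projection of $N$ onto the zero block. If $Z\in N$ projects to $Z'$, then $N+T_Z$ projects onto $N'+T_{Z'}$. Hence $d(N)\le n-t+d(N')$, and so $d(N')\ge t$. The functionals on the zero block that annihilate $N'$ also annihilate $N$, and they form a space of dimension at least $q_0(p,t)$. The proof of (iii) is the same. □

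## 5 An adaptive version

One might hope to save equations by inspecting the computed rows of the Jacobian before choosing the next one. In this section we assume that $t\ge1$, that the positive $\sigma_i^*$ are simple and that $n>pt$.

An *adaptive rule with budget $q$* is a deterministic, Borel measurable procedure of the following kind. It knows $\mathbf c^0$, the initial SVD, and the entries of all $U_0^TA_jV_0$ outside the zero block. It selects at most $q$ positions $(i,l)$ of the zero block, one at a time. After each selection it learns $[U_0^TA_jV_0]_{il}$ for $0\le j\le n$. The matrix $J_0$ consists of the selected rows and the $n-t$ rows of the positive singular values.

**Theorem 5.1.** *For every adaptive rule with budget $q<q_0(p,t)$, the problems for which assertion* (i) *of Theorem 3.2 holds for all $\eta>0$ do not form a null set.*

*Proof.* Let $\mathcal N$ be the finite family of coordinate subspaces of the zero block that have codimension at most $q$ in that block. Each $N\in\mathcal N$ has defect at most $n-1$ in $\mathcal V$. Fix $A_1,\dots,A_{n-1}$ satisfying conditions (a) and (b) in the proof of Theorem 3.2 for every $N\in\mathcal N$. Almost every choice does so. By Fubini's theorem, it suffices to find a set of matrices $A_n$ of positive measure for which the assertion holds.

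Let $\Lambda$ be the product of the identity component of $\mathcal K$ and the open unit balls of $\mathbb R^{n-1}$ and $\mathcal T$. Let $N^1$ be the open unit ball of $N$. We give all these sets their uniform probability measures. For $\lambda=(g,\mathbf h',\tau)\in\Lambda$ and $Z\in N^1$, define
$$\psi_\delta(\lambda,Z):=-\sum_{j<n}h_jA_j+\hat g(\delta,g)^{-1}\cdot(\tau+Z).$$

Fix a small $\delta>0$. Run the rule with $A_n=\psi_\delta(\lambda,0)$, using the starting point and SVD of Lemma 3.1. Let $N_\delta(\lambda)\in\mathcal N$ be the space of blocks that vanish at the selected positions.

If $Z\in N_\delta(\lambda)$, then replacing $A_n$ by $\psi_\delta(\lambda,Z)$ changes nothing that the rule sees. The rule therefore selects the same positions, and the resulting $J_0$ annihilates $(\mathbf h',1)$. Moreover, for each $\delta$, some $N\in\mathcal N$ equals $N_\delta(\lambda)$ with probability at least $1/|\mathcal N|$.

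For every $N\in\mathcal N$, the map $\psi_0$ is analytic on the connected manifold $\Lambda\times N^1$. By (b), its derivative is surjective at some point, and hence almost everywhere. Choose a compact set $\Gamma_N$ of such points with probability greater than $1-1/(2|\mathcal N|)$.

The map $\psi_\delta$ depends smoothly on $\delta$. Applying the submersion theorem on a finite cover of each $\Gamma_N$ gives a constant $\gamma$ such that
$$\operatorname{Prob}\big(\Gamma_N\cap\psi_\delta^{-1}(E)\big)\le\gamma\operatorname{vol}(E)$$
for all small $\delta$, all $N\in\mathcal N$ and all measurable $E$.

For the subspace $N$ that occurs with probability at least $1/|\mathcal N|$, put
$$E_\delta:=\psi_\delta\big(\{(\lambda,Z)\in\Gamma_N\mid N_\delta(\lambda)=N\}\big).$$
This continuous image of a Borel set is Lebesgue measurable, and its volume is at least $1/(2\gamma|\mathcal N|)$. Each $A_n\in E_\delta$ has a rank-deficient $J_0$ at a starting point in $\mathcal S$ of norm $O(\delta)$.

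All the sets $E_\delta$ lie in one bounded set. So the matrices that belong to $E_{1/i}$ for infinitely many $i$ form a set of positive measure, as required. □

## 6 Examples

**Example 6.1 (the diagonal rule).** Here $N$ consists of the elements of $\mathcal V$ with zero diagonal. Every traceless symmetric matrix is orthogonally similar to one with zero diagonal, so each symmetric block has defect $1$. If $p\ge2$, a cyclic shift of the rows moves every diagonal $p\times t$ matrix into $N$, so the zero block has defect $0$.

Consequently $d(N)<n$ if a positive value is multiple, if $t\ge2$, or if $t=1$ and $m>n$. In these cases, provided that $n>D$, Theorem 3.2 shows that the nonsingularity assumption of [10, 12] cannot be replaced by genericity of the data.

**Example 6.2 (a square system for double values).** Let $m=n$, and suppose that every prescribed value, including zero, has multiplicity at most two. Keep the diagonal equation for each simple value. For each double value, with indices $i,i+1$, use instead
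$$[W]_{ii}-[W]_{i+1,i+1}=0,\qquad [W]_{i,i+1}+[W]_{i+1,i}=0,$$
where $W=U_k^TA(\mathbf c)V_k$. Each double block now has defect $2$, so this $n\times n$ system is generically convergent. In the settings of Theorem 4.4(ii)–(iii), Theorem 4.3 shows that no such exchange works for a triple value, or for a zero value when $m>n$.

Table 1 gives some values from Theorem 4.1.

Table 1: Numbers of equations on a $p\times t$ zero block

| $(p,t)$ | Diagonal rule | Least number $q_0(p,t)$ | Whole block |
|---|---|---|---|
| $(2,2)$ | 2 | 2 | 4 |
| $(5,1)$ | 1 | 5 | 5 |
| $(9,9)$ | 9 | 27 | 81 |
| $(20,10)$ | 10 | 20 | 200 |
| $(100,100)$ | 100 | 1000 | 10000 |

## 7 Conclusions

We have measured the cost of extending the local convergence results of [10, 12] to almost all solvable problems. For a square problem with simple positive singular values and $n>t^2$, a zero singular value of multiplicity $t\ge8$ requires exactly $t\lceil\sqrt t\,\rceil$ equations. The distinction between square and rectangular problems also matters. In the setting of Theorem 4.4(ii), a simple zero value requires $m-n+1$ equations, so its single diagonal equation is enough only when $m=n$.

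The lower bounds concern unregularized steps and the worst starting point and SVD near the solution. They make no claim about typical starting points, randomized rules, or regularized steps such as those of [13, 14]. We have not determined the exact value of $q_0(p,t)$ for $3\le t\le7$, the linear term of $q_+(s)$, or the least number of equations when $n\le D$.
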